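# DOES THE HYPERBOLIC RELAXATION OPTIMIZE? AN ANALYSIS FOR THE ACQUISITION AND RETENTION OVER TIME PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ditkowski computed acquisition and retention strategies by embedding the optimality conditions in a hyperbolic system and running it to a steady state. The method never evaluates the profit, and we ask whether it can tell a maximum from other extremals. For a general control problem, we show that an extremal of Morse index $j$ has at least $j$ unstable eigenvalues. We find a necessary and sufficient condition on the linearized dynamics and control cost for the count to be exact for every state payoff. In the total cost model the count is exact for a class of costs containing all those simulated by Ditkowski. For analytic acquisition costs with convex derivative, and a quadratic retention cost that is large or small enough, the method converges from every admissible initial guess. In the cost per customer model with quadratic costs, cheap retention and a long horizon, the optimum is spectrally stable if and only if the long-run acquisition rate is at most the discount rate.

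**Mathematics Subject Classification.** 34B15, 35B35, 35L50, 49M05, 65L10.

## 1. INTRODUCTION

The optimal timing of spending on customer acquisition and retention is governed by differential equations with data at both ends of the planning period. Their solutions need not be smooth, because the retention rate may saturate. To handle this, Ditkowski [2] added an artificial time in which the states travel forward and the marginal costs travel backward. He reported convergence in his simulations, warned that it can fail in other examples, and proposed the method for general use.

These optimization problems are not concave, so solving the optimality conditions does not certify a maximum. This raises a question that seems not to have been asked: *is a steady state of the method stable exactly when it is a local maximum of the profit?*

### 1.1. The two models

In the normalized variables of [2], the acquired fraction $a$ and the retained fraction $x$ satisfy

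$$a'=\gamma(1-a)g,\qquad x'=-\rho(1-r)x,\qquad a(0)=0,\quad x(0)=1,$$

where $\gamma,\rho>0$ and the controls satisfy $g\ge0$, $0\le r\le1$. One maximizes $E=\int_0^Te^{-t}L\,dt$, where

$$L=ax-C(r)-K(g)\qquad\text{or}\qquad L=ax(1-c(r))-(1-a)k(g).$$

These are the *total cost* and *cost per customer* models. A period with $r=1$ is a *blitz*. We say that there is *no delayed blitz* if $\{t:r(t)=1\}$ is empty or an interval $[0,t_b]$.

### 1.2. The relaxation

Put $q=(u,w)=(-\log(1-a),\log x)$ and

$$H(q,p)=\max_{g,r}\,\{L+\gamma g\,p_1-\rho(1-r)p_2\}.$$

An *extremal* is a solution of

$$q'=H_p,\qquad p'=p-H_q,\qquad q(0)=0,\quad p(T)=0. \tag{1.1}$$

The *relaxation* is the system

$$q_s+q_t=H_p,\qquad p_s-p_t+p=H_q,\qquad q|_{t=0}=0,\quad p|_{t=T}=0. \tag{1.2}$$

In the total cost model $\gamma p_1=K'(g)$, and $\rho p_2=C'(r)$ when $r<1$. Thus (1.2) is the embedding of [2, Sect. 2.4], with the source terms signed so that its steady states solve (1.1). In a blitz, $r$ is truncated and $p_2$ is not. The embedding for the cost per customer model is not written out in [2]. System (1.2) is the same construction applied to the equations [2, (3.3)–(3.6)].

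### 1.3. Earlier work and present results

For the classical forward–backward sweep, McAsey, Mou and Han [9] proved convergence under restrictions on the Lipschitz constants and the horizon. Regularized sweeps are studied in [6,7]. The closest work is that of Pehle and Slotine [10]. They introduce a different hyperbolic flow for the maximum principle, with an energy balance that is dissipative when the Hamiltonian is convex–concave. That hypothesis fails in both models above. We know of no stability or convergence theorem for (1.2). We have not seen the companion paper announced in [2].

Several of our tools are borrowed. Klaus and Shaw [5] used monotonicity of a coefficient to exclude complex eigenvalues of the Zakharov–Shabat system; see also [1]. The sufficiency part of our criterion adapts their argument. The necessity part is a kind of converse to Pólya's theorem on Laplace transforms of monotone functions [11]. The convergence proof follows the method of Łojasiewicz [8], used for damped systems in [3]. The instability in Section 4 is an absolute instability in the sense of [12].

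Section 2 treats a general control problem and gives the exact criterion (Proposition 2.3). Section 3 gives conditions under which the answer is yes in the total cost model (Proposition 3.1), and proves global convergence in two ranges of the retention cost (Proposition 3.3). Section 4 shows that in the cost per customer model the answer can be no, and locates the threshold for cheap retention and long horizons (Proposition 4.3).

Throughout, stability means spectral stability of (1.2), not of a discretization. The letter $M$ denotes constants that may change from line to line.

## 2. THE GENERAL CONTROL PROBLEM

In this section $q\in\mathbb R^n$, and $H$ is the maximized Hamiltonian of any problem with payoff $E=\int_0^Te^{-t}L\,dt$ and a free endpoint. We assume that $\nabla H$ is Lipschitz near the solutions considered.

### 2.1. The profit along characteristics

At a fixed $s$, a solution of (1.2) need not obey the state equation. Along a line $s-t=\sigma\ge0$ it does. We therefore use the coordinates $(\sigma,t)$, in which (1.2) reads

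$$q_t=H_p,\qquad 2p_\sigma=p_t-p+H_q. \tag{2.1}$$

Each $\sigma\ge0$ gives an admissible strategy. Let $E(\sigma)$ be its profit.

**Proposition 2.1.** *For a locally Lipschitz solution and almost every $\sigma\geq 0$,*

$$E'(\sigma)=2\int_0^Te^{-t}\,q_\sigma\cdot p_\sigma\,dt. \tag{2.2}$$

*Proof.* Differentiate $E=\int e^{-t}(H-p\cdot q_t)\,dt$. The terms in $p_\sigma$ cancel. An integration by parts leaves $\int e^{-t}(H_q+p_t-p)\cdot q_\sigma\,dt$, and (2.1) gives the result. ∎

The quadratic form in (2.2) also governs stability.

### 2.2. Eigenvalues and the Morse index

Fix an extremal. Let $A$ be the Jacobian of $H_p$ with respect to $q$, and let $B=H_{pp}\succeq0$ and $Q=H_{qq}$. We assume that these exist for almost every $t$ and are bounded. A number $\lambda$ is an *eigenvalue* if

$$\delta q'=(A-\lambda)\delta q+B\,\delta p,\qquad \delta p'=(\lambda+1-A^\top)\delta p-Q\,\delta q$$

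has a nonzero solution with $\delta q(0)=0$, $\delta p(T)=0$. Eigenvalues are counted with geometric multiplicity. The extremal is *stable* if none has $\operatorname{Re}\lambda\ge0$.

Let $\Phi'=A\Phi$, $\Phi(0)=I$. The substitution $\delta q=\Phi y$, $\delta p=e^t\Phi^{-\top}z$ gives

$$y'=-\lambda y+\mathcal Bz,\qquad z'=\lambda z-\mathcal Qy,\qquad y(0)=z(T)=0, \tag{2.3}$$

where

$$\mathcal B=e^t\Phi^{-1}B\Phi^{-\top},\qquad \mathcal Q=e^{-t}\Phi^\top Q\Phi.$$

After the usual completion of the square, the second variation of $E$, with saturated controls held fixed, takes the form

$$\int_0^T(y^\top\mathcal Qy-|v|^2)\,dt,\qquad y'=\mathcal B^{1/2}v,\quad y(0)=0. \tag{2.4}$$

The *index* is the largest dimension of a subspace of $L^2$ on which (2.4) is positive definite.

We call the relaxation *faithful* at the extremal if all eigenvalues with $\operatorname{Re}\lambda\ge0$ are real and the number of positive ones equals the index.

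**Proposition 2.2.**

*(i) The number of positive eigenvalues is at least the index. Zero is an eigenvalue if and only if (2.4) is degenerate.*

*(ii) The relaxation is faithful if every eigenfunction with $\operatorname{Re}\lambda\ge0$ satisfies*

$$\operatorname{Re}\int_0^Te^{-t}\,\overline{\delta q}\cdot\delta p\,dt=\operatorname{Re}\int_0^T\bar y\cdot z\,dt>0. \tag{2.5}$$

Consequently, where the relaxation is faithful, an extremal is stable if and only if its second variation is negative definite.

*Proof.* For $\lambda\ge0$ put

$$R_\lambda v(t)=\int_0^te^{-\lambda(t-\tau)}v(\tau)\,d\tau,\qquad \mathcal K_\lambda=\mathcal B^{1/2}R_\lambda^*\mathcal QR_\lambda\mathcal B^{1/2}.$$

The operator $\mathcal K_\lambda$ is compact, self-adjoint and analytic in $\lambda$, and $\|\mathcal K_\lambda\|\le M\lambda^{-2}$. The map $(y,z)\mapsto v=\mathcal B^{1/2}z$ identifies the solutions of (2.3) with $\ker(\mathcal K_\lambda-1)$. The form (2.4) is $\langle(\mathcal K_0-1)v,v\rangle$.

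Let $\mu_1(\lambda)\ge\mu_2(\lambda)\ge\dots$ be the positive eigenvalues of $\mathcal K_\lambda$, padded with zeros. They are continuous and tend to $0$ as $\lambda\to\infty$. Each one with $\mu_j(0)>1$ therefore takes the value $1$. This proves (i).

For (ii), equation (2.3) gives

$$(\bar y\cdot z)'=z^*\mathcal Bz-y^*\mathcal Qy+2i(\operatorname{Im}\lambda)\,\bar y\cdot z.$$

Integrate and take imaginary parts. By (2.5), $\lambda$ is real. Next, $\partial_\lambda R_\lambda=-R_\lambda^2$, so for real $v\ne0$ in $\ker(\mathcal K_\lambda-1)$,

$$\langle\partial_\lambda\mathcal K_\lambda v,v\rangle=-2\langle\mathcal Qy,R_\lambda y\rangle=-2\langle z,y\rangle<0.$$

By first-order perturbation theory [4], the one-sided derivatives of the branches $\mu_j$ at level $1$ are eigenvalues of this form. Every crossing of that level is thus strictly downward. Hence $\mu_j$ equals $1$ at exactly one positive $\lambda$ if $\mu_j(0)>1$, and at none otherwise. ∎

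### 2.3. The exact criterion

**Proposition 2.3.** *Fix bounded measurable $A$ and $B\succeq0$. The following are equivalent.*

*(a) After modification on a null set, $\mathcal B(t)$ is nondecreasing in the order of symmetric matrices.*

*(b) The relaxation is faithful for every bounded measurable symmetric $Q$.*

*(c) For no such $Q\preceq0$ is there an eigenvalue with $\operatorname{Re}\lambda>0$.*

*Proof.* (a)⇒(b). Take an eigenfunction with $\operatorname{Re}\lambda\ge0$. Let $y_\epsilon$ solve $y_\epsilon'+\lambda y_\epsilon=(\mathcal B+\epsilon)z$ with $y_\epsilon(0)=0$. The matrix $\mathcal M=(\mathcal B+\epsilon)^{-1}$ is nonincreasing, so

$$2\operatorname{Re}\int\bar y_\epsilon\cdot z=2\operatorname{Re}\lambda\int y_\epsilon^*\mathcal My_\epsilon+(y_\epsilon^*\mathcal My_\epsilon)(T)-\int y_\epsilon^*\,d\mathcal M\,y_\epsilon\ge\frac{|y_\epsilon(T)|^2}{\|\mathcal B\|_\infty+\epsilon}.$$

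As $\epsilon\downarrow0$, $y_\epsilon\to y$ uniformly. Also $y(T)\ne0$, because $z(T)=0$ and the solution is nonzero. Hence (2.5) holds.

(b)⇒(c). If $Q\preceq0$, the index is zero.

(c)⇒(a). Fix $\xi\in\mathbb R^n$ and Lebesgue points $0<t_1<t_2<T$ of $\mathcal B$. Put $b=\xi^\top\mathcal B\xi$. We must show that $b(t_1)\le b(t_2)$, and may assume $b(t_1)>0$.

Choose $\mathcal Q=-m(t)\xi\xi^\top$ with $m\ge0$. With $z=e^{\lambda t}Z\xi$ and $Y=e^{\lambda t}\xi\cdot y$, the equations in (2.3) reduce to

$$Y'=be^{2\lambda t}Z,\qquad Z'=me^{-2\lambda t}Y.$$

Start from $Y(0)=0$, $Z(0)=1$. By (c), the entire function $Z(T)$ has no zeros in $\operatorname{Re}\lambda>0$. Let $m$ concentrate to masses $m_1,m_2>0$ at $t_1,t_2$. Then $Z(T)$ converges locally uniformly to

$$(1+m_1\Gamma_0)(1+m_2\Gamma)+m_2e^{-2\lambda(t_2-t_1)}\Gamma_0,$$

where

$$\Gamma_0=\int_0^{t_1}b\,e^{-2\lambda(t_1-t)}dt,\qquad \Gamma=\int_{t_1}^{t_2}b\,e^{-2\lambda(t_2-t)}dt.$$

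The limit is positive for real $\lambda$, so by Hurwitz's theorem it has no zeros in $\operatorname{Re}\lambda>0$. The same follows for $1+m_2\Gamma$. This is immediate if $\Gamma_0\equiv0$. Otherwise divide by $m_1$, let $m_1\to\infty$, and apply Hurwitz's theorem again.

Since $m_2$ is arbitrary and $\Gamma$ is an open map, $\Gamma$ omits $(-\infty,0]$ in the right half-plane. It therefore has a square root with positive real part there. Put

$$\tilde\Gamma=\int_{t_1}^{t_2}b\,e^{-2\lambda(t-t_1)}dt.$$

On the imaginary axis $|\tilde\Gamma|=|\Gamma|$. The function $\tilde\Gamma/(\sqrt\Gamma+\epsilon)^2$ is holomorphic in the half-plane, with modulus at most $|\tilde\Gamma|/(|\Gamma|+\epsilon^2)$. By the Phragmén–Lindelöf principle it is bounded by $1$. Letting $\epsilon\to0$ gives $|\tilde\Gamma|\le|\Gamma|$.

Finally, as $\lambda\to+\infty$, we have $2\lambda\tilde\Gamma\to b(t_1)$ and $2\lambda\Gamma\to b(t_2)$. ∎

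**Remark 2.1.** For piecewise $C^1$ coefficients, (a) says that $B$ jumps only upward and that

$$D:=B'+B-AB-BA^\top\succeq0. \tag{2.6}$$

For constant $A,B$ this forces $\ker B$ to be $A^\top$-invariant. Thus for every controllable linear system with fewer controls than states, there is a concave payoff, quadratic with a time-dependent state weight, whose optimum is unstable.

## 3. THE TOTAL COST MODEL

We assume that $C$ and $K$ are of class $C^3$, that they vanish at $0$ together with their first derivatives, and that

$$C''>0,\qquad K''>0,\qquad K'''\ge0.$$

Put $P=(1-a)x$. Then $H_q=(P,ax)$, $A=0$, and

$$B=\begin{pmatrix}\gamma^2/K''(g)&0\\0&B_2\end{pmatrix},\qquad B_2=\frac{\rho^2\,\mathbf 1_{\{r<1\}}}{C''(r)},\qquad Q=\begin{pmatrix}-P&P\\P&ax\end{pmatrix}.$$

Along an extremal, $g$ is positive on $[0,T)$ and decreasing [2, Prop. 2.3]. The level $\rho p_2=C'(1)$, where $H_{pp}$ is undefined, is met at only finitely many times. Indeed, if $p_2'=0$ at such a time, then $p_2''=-xa'<0$.

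### 3.1. Analysis of the total cost model

**Proposition 3.1.** *The relaxation is faithful in each of the following cases:*

*(i) $0\le C'C'''\le(C'')^2$, and the extremal has no delayed blitz;*

*(ii) $K=K_0g^2/2$ and $C''\ge\rho^2/2$, for every extremal.*

Case (ii) places no restriction on $K_0$, $\gamma$, $T$ or the blitz. It includes all three total cost simulations of [2], where $\rho=1$ and $C''=100$, $10$, $1/2$.

*Proof.* (i) The entry $\gamma^2/K''(g)$ is nondecreasing. The entry $B_2$ vanishes during the initial blitz. Afterwards $C''r'=\rho p_2'\le\rho p_2=C'$, so $C'''r'\le C'''C'/C''\le C''$. Hence $e^tB_2$ is nondecreasing, and Proposition 2.3 applies.

(ii) A delayed blitz of positive length violates condition (a), so we use the particular form of $Q$ to prove (2.5). Put $\kappa=\gamma^2/K_0$ and $G=\gamma g$. Then

$$G'=G-\kappa P,\qquad P'\le-GP,\qquad a'=(1-a)G.$$

The function $V=\kappa P-G-G^2/2$ satisfies $V'\le V$ and $V(T)>0$, so it is positive. It follows that

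$$-a''\ge\tfrac32Ga',\qquad \kappa P(1-a)\ge a'+\tfrac12Ga'.$$

We also have the identity $a'-a''=\kappa P(1-a)+Ga'$. Define

$$\psi=a+\tfrac52a',\qquad \phi=x\psi,\qquad \chi=1-\frac a\psi,\qquad \alpha=\chi P.$$

Here $\psi>0$ on $[0,T]$. The preceding relations and $x'\le0$ give $-\chi'\ge\chi(a'+\tfrac32aG)/\psi$, and

$$\alpha-\alpha'\ge\frac{\chi P}{\psi}\Big[(1+\tfrac52G)\,a+(\tfrac72+\tfrac52G)\,a'\Big],$$

$$\phi-\phi'-\kappa P^2\ge x\Big[a+(\tfrac12+\tfrac{13}4G)\,a'\Big].$$

Since $65G^2-24G+14>0$, we have $(\tfrac72+\tfrac52G)(\tfrac12+\tfrac{13}4G)>(\tfrac52)^3G$. By the Cauchy–Schwarz inequality, the product of the two brackets exceeds $\tfrac52G\psi^2$. Using $\tfrac52GP=\chi\phi$, we obtain

$$(\alpha-\alpha')(\phi-\phi'-\kappa P^2)>\chi^2\phi^2\qquad(0<t<T). \tag{3.1}$$

Let $\delta q=(U,W)$, $\delta p=(\Pi,N)$ be an eigenfunction with $\operatorname{Re}\lambda\ge0$. Then

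$$U'=\kappa\Pi-\lambda U,\qquad W'=B_2N-\lambda W,\qquad N'=(\lambda+1)N-PU-axW.$$

Put $\Theta=e^{-t}\big(|U|^2/\kappa+\alpha|W|^2-|N|^2/\phi\big)$, so that $\Theta(0)\le0\le\Theta(T)$. Differentiating, and dropping a nonnegative multiple of $\operatorname{Re}\lambda$, we find

$$\begin{aligned}2\operatorname{Re}(\bar U\Pi+\bar WN)-e^t\Theta'\ge{}&\frac1\kappa\Big|U-\frac{\kappa PN}{\phi}\Big|^2+(\alpha-\alpha')|W|^2\\&+2\chi(1-PB_2)\operatorname{Re}(\bar WN)+(\phi-\phi'-\kappa P^2)\frac{|N|^2}{\phi^2}.\end{aligned}$$

The hypothesis on $C$ gives $0\le PB_2\le2$. By (3.1), the right side is positive definite in $(U,W,N)$. These three functions cannot all vanish identically, since then $\Pi$ would too. Multiplying by $e^{-t}$ and integrating proves (2.5). ∎

### 3.2. Estimates

We now turn to the nonlinear system, with $C=C_0r^2/2$. An initial guess is *admissible* if it is Lipschitz, satisfies the boundary conditions, and has $u\ge0$, $w\le0$ and $p_1,p_2\ge0$.

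These signs are preserved, and both components of $H_q$ stay in $[0,1]$. Integration along characteristics therefore gives a global, bounded, locally Lipschitz solution. For $\sigma\ge2T$,

$$q(\sigma,t)=\int_0^tH_p(\sigma,\tau)\,d\tau,\qquad p(\sigma,t)=\int_0^{T-t}e^{-\tau}H_q(\sigma-2\tau,t+\tau)\,d\tau. \tag{3.2}$$

**Proposition 3.2.** *There are $C_*,\ell,\delta>0$, depending only on $K,\gamma,\rho$, such that for every admissible initial guess and all large $\sigma$:*

*(i) $g(\sigma,\cdot)$ is decreasing;*

*(ii) if $C_0\ge\rho$, then $r\le1-e^{-T}$;*

*(iii) if $C_0<C_*$ and $T\ge1$, then $\rho p_2\ge C_*$ on $[0,T-\ell]$ and $\partial_tp_2\le-\delta$ on $[T-\ell,T]$.*

*In cases (ii) and (iii) there is thus no delayed blitz.*

*Proof.* The function $P(\sigma,\cdot)$ is positive and nonincreasing, so (3.2) gives (i). It also gives $p_1,p_2\le1-e^{-T}$. This proves (ii) and the bound $g\le\bar g:=(K')^{-1}(\gamma)$.

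Let $T\ge1$. For large $\sigma$ we have $P\ge e^{-(\rho+\gamma\bar g)t}$, and hence $p_1\ge\frac12e^{-1-\rho-\gamma\bar g}$ on $[0,\frac12]$. So $a\ge a_0$ for $t\ge\frac12$, with $a_0=a_0(K,\gamma,\rho)>0$. Choose $\ell\in(0,\frac12]$ so that

$$\delta:=a_0e^{-(1+\rho)\ell}-\gamma\bar g\ell>0,$$

and put $C_*=\rho\ell a_0e^{-1-2\rho}$.

Suppose that $x=1$ on $[0,t_0]$ for all large $\sigma$, as is true for $t_0=0$. Let $t\le\min(t_0+1,T-\ell)$. The set $[t,t+1]\cap[\frac12,T]$ contains an interval of length $\ell$, on which $ax\ge a_0e^{-2\rho}$. By (3.2), $\rho p_2\ge C_*>C_0$ for large $\sigma$. So $r=x=1$ on this larger range of $t$.

Finitely many such steps reach $T-\ell$. Then $ax\ge a_0e^{-\rho\ell}$ at $t=T$, while $\partial_t(ax)\le\gamma\bar g$ everywhere. Differentiating (3.2) in $t$ gives $\partial_tp_2\le-\delta$ on $[T-\ell,T]$. ∎

### 3.3. Global convergence

**Proposition 3.3.** *Let $C=C_0r^2/2$, and let $K$ be, in addition, real analytic on $[0,\infty)$. Suppose that $C_0\ge\rho$, or that $C_0<C_*$ and $T\ge1$. Then for every admissible initial guess, $E(\sigma)$ is eventually nondecreasing and the solution converges uniformly to an extremal.*

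*Proof.* **Step 1: the profit increases.** Take $\sigma$ large and put $\theta(\sigma)=q(\sigma,T)$. Since $\gamma^2\partial_\sigma p_1=K''(g)u_{\sigma t}$ and $e^{-t}K''(g)$ decreases in $t$,

$$2\int_0^Te^{-t}u_\sigma\,\partial_\sigma p_1\,dt=\gamma^{-2}\int_0^Te^{-t}K''(g)\,\partial_t(u_\sigma^2)\,dt\ge\gamma^{-2}e^{-T}K''(0)\,u_\sigma(\sigma,T)^2.$$

During an initial blitz $w$ takes its largest possible value $0$, so $w_\sigma=0$. Afterwards $\rho^2\partial_\sigma p_2=C_0w_{\sigma t}$, and the same computation applies. By (2.2),

$$|\theta'(\sigma)|^2\le ME'(\sigma). \tag{3.3}$$

Thus $E$ increases to a finite limit $E_\infty$, and $\theta'$ is square integrable at infinity.

**Step 2: $\theta$ controls the solution.** Extend the formulas for $g$ and $r$ to slightly negative costates. Then cut off $H$ away from the range of the solution, so that $\nabla H$ is globally Lipschitz. From (3.2),

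$$|q_\sigma(\sigma,t)|\le|\theta'(\sigma)|+M\int_t^T|p_\sigma(\sigma,\tau)|\,d\tau,$$

$$|p_\sigma(\sigma,t)|\le M\int_t^T|q_\sigma(\sigma-2(\tau-t),\tau)|\,d\tau.$$

Take $L^2$ norms in the first variable over $[\sigma-2T-2t,\sigma]$, and apply Gronwall's inequality backward from $t=T$. This gives

$$\sup_t\|(q_\sigma,p_\sigma)(\cdot,t)\|_{L^2(\sigma-2T,\sigma)}\le M\|\theta'\|_{L^2(\sigma-4T,\sigma)}\longrightarrow0. \tag{3.4}$$

Let $(q^\theta,p^\theta)$ solve the differential equations (1.1) with final data $(\theta,0)$. By (3.4), removing the delays in (3.2) causes a uniformly vanishing error. By Gronwall's inequality, $(q,p)(\sigma,\cdot)-(q^{\theta(\sigma)},p^{\theta(\sigma)})$ tends to $0$ uniformly. Every limit point of $\theta(\sigma)$ therefore gives an extremal with profit $E_\infty$.

**Step 3: $\theta$ converges.** Define

$$\mathcal S(q,p)=\int_0^Te^{-t}(H-p\cdot q')\,dt-p(0)\cdot q(0),\qquad \mathcal E(\theta)=\mathcal S(q^\theta,p^\theta).$$

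The first variation of $\mathcal S$ at $(q^\theta,p^\theta)$ is $-q^\theta(0)\cdot\delta p(0)$. By Proposition 3.2, a limiting extremal either avoids the level $\rho p_2=C_0$ or crosses it once, transversally, in $(0,T)$. So $\mathcal E$ is analytic near each limit point of $\theta(\sigma)$.

Put $d(\sigma)=\|p_\sigma(\sigma,\cdot)\|_{L^2(0,T)}$. By (2.1) and Gronwall's inequality, $(q,p)(\sigma,\cdot)$ lies within $Md$ of $(q^{\theta(\sigma)},p^{\theta(\sigma)})$ in $W^{1,1}$. In particular $|q^{\theta(\sigma)}(0)|\le Md$. Hence, for almost every large $\sigma$,

$$|\nabla\mathcal E(\theta(\sigma))|\le Md,\qquad |E(\sigma)-\mathcal E(\theta(\sigma))|\le Md^2.$$

The Łojasiewicz inequality [8] states that a function $\mathcal E$ analytic near $\theta_*$ satisfies $|\mathcal E-\mathcal E(\theta_*)|^\beta\le M|\nabla\mathcal E|$ near $\theta_*$, for some $\beta\in[\frac12,1)$. Cover the compact set of limit points by finitely many such neighbourhoods. Since $E$ is bounded, we obtain $(E_\infty-E)^{2\beta}\le Md^2$.

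Put $J_j=E_\infty-E(4Tj)$. Integrating the last inequality and using (3.3) and (3.4) gives $J_j^{2\beta}\le M(J_{j-1}-J_j)$ for large $j$. Separating the cases $J_j\ge J_{j-1}/2$ and $J_j<J_{j-1}/2$, we get

$$\sqrt{J_{j-1}-J_j}\le M\big(J_{j-1}^{1-\beta}-J_j^{1-\beta}\big)+4\big(\sqrt{J_{j-1}}-\sqrt{J_j}\big).$$

The right side telescopes. By (3.3) and the Cauchy–Schwarz inequality, $\theta'$ is integrable at infinity. So $\theta$ converges, and Step 2 completes the proof. ∎

## 4. THE COST PER CUSTOMER MODEL

Let $c=c_0r^2/2$ and $k=k_0g^2/2$, as in the simulations of [2]. Put

$$\kappa=\frac{\gamma^2}{k_0},\qquad f_*=1-\frac{c_0}2,\qquad v_b=\frac{c_0}\rho,\qquad G_*=\sqrt{1+2\kappa f_*}-1.$$

We assume throughout this section that $v_b<f_*$. All parameters other than $T$ are fixed, and all estimates are uniform over extremals.

### 4.1. Estimates

Write $G=\gamma g=\kappa e^up_1$ and $f=x(1-c(r))\in(0,1]$. Then

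$$H_u=e^{-u}\Big(f+\frac{G^2}{2\kappa}\Big),\qquad H_w=af,$$

so $p_1,p_2>0$ on $[0,T)$. Along an extremal,

$$G'=G+\tfrac12G^2-\kappa f,\qquad G(T)=0,\qquad 0\le G\le\kappa. \tag{4.1}$$

That a blitz always occurs was shown in [2, Prop. 3.5]. We need the following description of it.

**Proposition 4.1.** *Every extremal has a single blitz $[0,t_b]$, and $T-t_b\le\ell:=v_b/(f_*-v_b)$. On $[0,t_b]$,*

$$|G-G_*|\le\kappa e^{-(t_b-t)}.$$

*In particular $\varepsilon:=1-a(t_b)\to0$ as $T\to\infty$.*

*Proof.* Put $v=p_2/(ax)$, so that $r=\min(1,v/v_b)$. Then $v(0+)=\infty$, $v(T)=0$, and

$$-v'=\max_{0\le r\le1}\{1-c(r)-\rho(1-r)v\}-v+\frac{a'}av\ge f_*-v.$$

This proves the first assertion. On $[0,t_b]$ we have $f=f_*$, so

$$(G-G_*)'=\big(1+\tfrac12(G+G_*)\big)(G-G_*).$$

The bound on $G-G_*$ follows, and with it $u(t_b)\to\infty$. ∎

**Proposition 4.2.** *For large $T$, the second variation at every extremal is negative definite.*

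*Proof.* Vary the controls by $\delta G$ and $\delta r$, with $\delta r=0$ on $[0,t_b]$. The state variations satisfy $U'=\delta G$ and $W'=\rho\,\delta r$. Put $\delta f=fW-c_0xr\,\delta r$. After removing the exact derivative $\big(e^{-t}(p_1U^2-p_2W^2)\big)'$, whose integral vanishes, the second variation is

$$\int_0^Te^{-t}\Big(2e^{-u}U\,\delta f-\frac{e^{-u}}\kappa\,\delta G^2-c_0ax\,\delta r^2\Big)dt.$$

Let $X^2=\int e^{-t-u}\delta G^2$ and $Y^2=\int e^{-t}\delta r^2$. The Cauchy–Schwarz inequality gives $|U|\le Xe^{(t+u)/2}$. Since $\delta f$ is supported in $[t_b,T]$, an interval of length at most $\ell$, the first term is at most $M\sqrt\varepsilon\,XY$. On that interval $ax\ge(1-\varepsilon)e^{-\rho\ell}$. The negative terms therefore dominate when $\varepsilon$ is small. ∎

### 4.2. The stability threshold

**Proposition 4.3.**

*(i) Let $\mu<(G_*-1)/2$. For large $T$, every extremal has an eigenvalue with $\operatorname{Re}\lambda>\mu$. In particular, if $G_*>1$, no extremal is stable for large $T$.*

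*(ii) Suppose that $\sqrt{c_0/2}+c_0/\rho\le1$. For large $T$, an extremal is stable if and only if $G_*\le1$, that is,*

$$\gamma^2(2-c_0)\le3k_0.$$

*Proof.* (i) Write $\delta q=(U,W)$, $\pi=\kappa e^u\delta p_1$ and $N=\delta p_2$. The eigenvalue problem is

$$\begin{aligned}U'&=(G-\lambda)U+\pi,&\pi'&=(\lambda+1)\pi+(\kappa f-\tfrac12G^2)U-\kappa\,\delta f,\\W'&=-\lambda W+\rho\,\delta r,&N'&=(\lambda+1)N-(1-a)fU-a\,\delta f.\end{aligned}$$

Here $\delta f$ is as above, $\delta r=0$ for $t<t_b$, and

$$\delta r=\frac N{v_bax}-rW-\frac{r(1-a)}aU\qquad(t>t_b).$$

The coefficients are bounded uniformly for large $T$. Let $\Delta(\lambda)$ be the determinant of the map $(U,W)(T)\mapsto(U,W)(0)$ on solutions with $\pi(T)=N(T)=0$. It is entire, its zeros are the eigenvalues, and $|\Delta|\le e^{M(1+|\lambda|)T}$.

We first compute its growth for real $\lambda\ge\lambda_0$, with $\lambda_0$ large and independent of $T$. Writing $(\pi,N)^\top=\mathbf S\,(U,W)^\top$ gives a Riccati equation

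$$\mathbf S'=2\lambda\mathbf S+O(1+|\mathbf S|^2),\qquad \mathbf S(T)=0.$$

Hence $\mathbf S$ exists on $[0,T]$ and $|\mathbf S|\le1$. On $[0,t_b]$ the entry $S=\mathbf S_{11}$ satisfies

$$S'=(2\lambda+1-G)S-S^2+\kappa f_*-\tfrac12G^2.$$

Put $\nu=\lambda+(1-G_*)/2$ and $S_*=\nu-\sqrt{\nu^2+G_*}$. By Proposition 4.1,

$$(S-S_*)'=(2\nu-S-S_*)(S-S_*)+O(e^{-(t_b-t)}).$$

The first factor exceeds $2$, so $S-S_*=O(e^{-(t_b-t)})$. For each fixed $\lambda\ge\lambda_0$, Liouville's formula now gives

$$\frac{\log\Delta}T=\frac1T\int_0^{t_b}(2\lambda-G-S)\,dt+O(T^{-1})\longrightarrow2\lambda-G_*-\nu+\sqrt{\nu^2+G_*}. \tag{4.2}$$

Suppose that along a sequence of extremals with $T\to\infty$, the function $\Delta$ has no zeros in $\operatorname{Re}\lambda>\mu$. The branches of $\Delta^{1/T}$ that are positive for large real $\lambda$ are then holomorphic and locally uniformly bounded in this half-plane. By Montel's theorem a subsequence converges. By Hurwitz's theorem and (4.2), the limit has no zeros.

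Taking its logarithm, we see from (4.2) that $\nu^2+G_*$ has a holomorphic square root in the half-plane. This is impossible, because it has simple zeros there, at

$$\lambda=\tfrac12(G_*-1)\pm i\sqrt{G_*}.$$

(ii) By (i) and Propositions 2.3 and 4.2, it remains to verify condition (a) when $G_*\le1$, that is, when $\kappa f_*\le\frac32$.

We first bound $G$. For $t\ge t_b$, the monotonicity of $a$ gives

$$\int_t^Te^{-(\tau-t)}f\,d\tau\le\frac{p_2(t)}{a(t)}\le v_b.$$

Substitute $\zeta=e^{-(\tau-t)}$ and use $0\le f\le1$. By the hypothesis of (ii),

$$\int_t^Te^{-2(\tau-t)}f\,d\tau\le\int_{1-v_b}^1\zeta\,d\zeta=\frac{1-(1-v_b)^2}2\le\frac{f_*}2.$$

The bound $f_*/2$ extends to $t<t_b$, since $f=f_*$ there. From (4.1), $-G'\le\kappa f+\frac12-2G$. Therefore

$$G(t)\le\frac{\kappa f_*}2+\frac{1-e^{-2(T-t)}}4\le1-\frac14e^{-2(T-t)}. \tag{4.3}$$

On $(0,t_b)$, the matrix (2.6) is $D=\operatorname{diag}(\kappa e^u(1-G),0)\succeq0$. At $t_b$, the matrix $B$ jumps upward. On $(t_b,T)$,

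$$D=\begin{pmatrix}\kappa e^u(1-G)&\kappa\rho r/a\\[2pt] \kappa\rho r/a&\dfrac\rho{v_bax}\Big(1-\dfrac{a'}a+\rho(1+r)\Big)\end{pmatrix}.$$

By (4.3), the first diagonal entry is at least $\kappa e^{-2\ell}/(4\varepsilon)$. For small $\varepsilon$, the second is bounded below by a positive constant and the off-diagonal entries are bounded. Hence $D\succ0$ for large $T$. ∎

**Remark 4.1.** The low cost simulation of [2, Fig. 5] has $\gamma=1$ and is described there as having $g=1$ until near $T$. This corresponds to the threshold value $G_*=1$.

## 5. CONCLUSIONS

Although the relaxation never evaluates the profit, every extremal of positive index is unstable for it. That maxima are stable for every state payoff is equivalent to a single monotonicity condition on the dynamics and the control cost.

The two models of [2] behave differently. In the total cost model, under either hypothesis of Proposition 3.1, the stable steady states are exactly the extremals with negative definite second variation. Under the hypotheses of Proposition 3.3, the method is eventually an ascent method along characteristics and always converges. In the cost per customer model with quadratic costs, cheap retention and a long horizon, it has no stable steady state once the long-run acquisition rate exceeds the discount rate.

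Two cases of the quadratic total cost model remain open. We have not proved global convergence for $C_*\le C_0<\rho$. We have also not proved that maxima with a delayed blitz are stable when $C_0<\rho^2/2$.
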